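# Oblivious Masking of a GF(2) Reasoning Step Needs Two Hidden Terms at Large Fixed Degree, and Three Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A stepwise reasoning benchmark should fail a solver that forgets earlier steps. Koplow, Galanti and Poggio pursue this by XORing the next monomial of a GF(2) polynomial with earlier ones. Their goal is that a solver with the whole prefix succeeds, while a solver with part of it stays at the chance level $1/N$. We ask how few hidden terms can enforce this over all *oblivious* samplers, which choose inputs without seeing the polynomial.

Fix the degree $d$ and let the number $p$ of payload variables grow. We construct a sampler whose full-prefix solver succeeds with probability $1-o(1)$. Hiding two terms reduces success to at most $(2+o(1))/N$, and hiding three reduces it to $(1+o(1))/N$, at any depth and with unlimited samples. In the other direction, let $d\ge25$ and take any oblivious sampler with full-prefix success $\gamma$. A solver missing one term then succeeds with probability at least $\gamma N^{c-1}$, for an absolute constant $c>0$. If $\gamma=1$, its gain over chance is unbounded for every $d\ge3$. The proofs of these lower bounds use the polynomial Freiman–Ruzsa theorem.

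## 1 Introduction

To measure reasoning at depth $g$, a task must make the solver use its $g$ earlier conclusions. Koplow, Galanti and Poggio (2026) arrange this by treating those conclusions as a key. A solver that knows the earlier monomials can cancel them from the labels and identify the next one. Their Eq. (2) states the intended separation: the full-prefix solver succeeds with constant probability, and solvers with incomplete information remain approximately at chance.

Their analysis leaves three gaps:

(a) **Rows:** Masking is proved for individual rows, and correlations within a batch are examined by simulation.

(b) **Samples:** The batch size is fixed while the depth grows.

(c) **Forgetting:** The bound weakens when few terms are hidden. If the hidden set is $J$, an expected fraction $2^{-|J|}$ of the rows is not masked at all.

Counting suggests that a better sampler could close all three gaps with one hidden term, since a hidden term has as much entropy as the target. We show that a sampler can close them with three hidden terms, and with two up to a factor of about 2. At large fixed degree, no oblivious sampler can do it with one.

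**Contributions.**

1. For each fixed degree, we give a design with $O(\log p)$ rows and nearly perfect full-prefix recovery. Its gain over chance is at most $N^{1/5}$, $2+o(1)$ and $1+o(1)$ for one, two and at least three hidden terms (Thm. 3.1).
2. We show that one hidden term leaves a gain of at least $\gamma N^{c}$ under every oblivious sampler of fixed degree $d\ge25$. For error-free samplers, the gain is unbounded for all fixed $d\ge3$ (Thm. 4.1).
3. We show that no fixed number of hidden terms serves all degrees, if recovery must be error-free or if the degree may be a power of $p$ (Thm. 4.2).

## 2 Related Work

**Masking and leakage.** Shannon (1949) showed that perfect secrecy needs as much key entropy as message entropy. The logarithm of our gain over chance is the maximal leakage of Issa, Wagner and Kamath (2020). Cohen, Cohen and Gurewitz (2016) study group testing against an eavesdropper who sees some of the outcomes.

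Here the observer sees every label, and the key must pass through the same conjunctions as the message. This constraint makes Shannon's count insufficient.

**Group testing.** Identifying one monomial is a nonadaptive group testing problem. For fixed degree, about $\log_2N$ random tests identify a typical support (see Aldridge, Johnson and Scarlett, 2019). Worst-case guarantees lead to cover-free, union-free and list-decoding codes (Erdős, Frankl and Füredi, 1982; D'yachkov and Rykov, 1982; Coppersmith and Shearer, 1998; D'yachkov et al., 2014).

We show that good masking forces a design to contain a very efficient set of tests. We then prove or cite the testing bounds that exclude such a set.

**Proof techniques.** The link to testing uses the theorem of Gowers, Green, Manners and Tao (2023). Lem. B.2 resamples from a posterior, as in Tao's (2020) entropy proof of the sunflower bound. Lem. B.3 uses the own-subset method of Erdős, Frankl and Füredi. Our construction uses the moment method of Janson, Oleszkiewicz and Ruciński (2004).

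## 3 Theory and Benchmark

### 3.1 Problem formulation

Logarithms are base 2 and $h$ is the binary entropy function. Put $k=d-1$ and $N=\binom pk$.

**Instances and samplers.** An instance consists of independent uniform $k$-subsets $S_1,\dots,S_n$ of $[p]$. The input $(a,v)\in\{0,1\}^{n+p}$ has label $\bigoplus_j a_jM_{S_j}(v)$, where $M_S(v)=\prod_{i\in S}v_i$. At depth $g$ the target is $S_{g+1}$.

A *design* is a finite list of inputs $(a^{(t)},v^{(t)})_{t\le m}$, each with $a_{g+1}=1$ and $a_j=0$ for $j>g+1$. This is the benchmark's filter. An *oblivious sampler* is any distribution over designs that is independent of the instance. The original sampler is oblivious.

For a design, define
$$\phi(S)=\big(M_S(v^{(t)})\big)_{t\le m}\in\mathbb F_2^m,\qquad C_i=\{t:v_i^{(t)}=0\}.$$
Then $\phi(S)$ is the indicator of the complement of $\bigcup_{i\in S}C_i$. Let $A$ be the image of $\phi$. A *fiber* is the set of supports with a given value of $\phi$.

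**Estimators.** For $J\subseteq[g]$, consider the best estimator that sees the labeled design and all prefix terms outside $J$. Write its success probability as $\Lambda_J/N$, so that $\Lambda_J\ge1$ is its *gain over chance*. The case $J=[g]$ is the data-only estimator. The case $J=\emptyset$ is the diligent estimator, whose success probability we call $\gamma$.

After cancelling the known terms, the estimator observes $\phi(S_{g+1})+Y_J$. Here $Y_J=\sum_{j\in J}\Pi_j\phi(S_j)$, and $\Pi_j$ zeroes the rows with $a_j=0$. Maximum-likelihood decoding gives
$$\gamma=\frac{|A|}{N},\qquad \Lambda_J=\sum_{y\in\mathbb F_2^m}\max_{x\in A}\Pr[Y_J=y+x].\tag{1}$$
For a sampler, both quantities are averaged over the design. We read the separation goal multiplicatively: $\gamma$ should be bounded below and $\Lambda_J$ should be close to 1.

### 3.2 Joint Masking: Construction and Guarantees

The construction switches on every prefix term in every row. It uses only slightly more than $\log N$ distinct payloads.

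**Theorem 3.1 (Masking with two or three terms).** *Fix $d\ge2$. There is $\eta\in(0,1/100]$ such that, for all large $p$, there are $m=\lceil(k+\eta)\log p\rceil$ payloads with the following property. At any depth $g$, the design with these payloads and $a_1=\dots=a_{g+1}=1$ has $\gamma\ge1-O(p^{-\eta})$ and*
$$\Lambda_J\le\begin{cases}N^{1/5},&|J|=1,\\ 2+o(1),&|J|=2,\\ 1+o(1),&|J|\ge3.\end{cases}$$
*The error terms do not depend on $g$ or $J$.*

The proof is in App. A. It shows that the sum of the outcomes of two distinct supports has no value much more likely than $2^{-m}$. The extra unit in the case $|J|=2$ comes from the event that the two hidden terms coincide.

**Sample complexity.** Suppose $K$ rows are drawn independently and uniformly from this design. Repeated rows carry no new information, so the bounds on $\Lambda_J$ hold for every $K$. The diligent estimator sees all $m$ rows except with probability $me^{-K/m}$. It can decode in polynomial time by trying the $N$ supports.

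## 4 Lower Bounds

### 4.1 One hidden term

**Theorem 4.1 (One term leaks).** *There is an absolute constant $c>0$ such that, for each fixed $d\ge3$ and all large $p$, the following hold for every depth $g$, oblivious sampler and $j\in[g]$.*

1. *If $d\ge25$, then $\Lambda_{\{j\}}\ge\gamma N^c$.*
2. *If $\gamma=1$, then $\Lambda_{\{j\}}\ge(\log p)^{1/40}$.*

The sampler may use any number of rows. The proof, in App. B, first shows that a small gain forces $A$ into a few cosets of a subspace of dimension at most $\log N$. Then at most $\log N$ of the rows already have small fibers, which we show to be impossible for $d\ge25$. Part 2 uses an error-free testing bound instead.

The condition $d\ge3$ is necessary. For $d=2$ and $p=2^m$, let the $C_i$ run through all subsets of $[m]$ and switch on every prefix term. Then $\phi$ is a bijection onto $\mathbb F_2^m$, so one hidden term is a perfect one-time pad.

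### 4.2 Error-free recovery and growing degree

Thm. 3.1 allows a vanishing error and fixes the degree. Both concessions are needed.

**Theorem 4.2 (Many terms can be necessary).** *Consider any oblivious sampler and any nonempty $J\subseteq[g]$.*

1. *If $d$ is fixed, $p$ is large and $\gamma=1$, then $\Lambda_J\ge2-C|J|(\log d)/d$, for an absolute constant $C$.*
2. *If $|J|$ and $\theta\in(0,1)$ are fixed, $k=\lceil p^\theta\rceil$ and $\gamma\to1$, then*
$$\Lambda_J\ge2-|J|\,\frac{(1-\theta)\ln2}{\theta}-o(1).$$

Thus $\Lambda_J\to1$ requires $|J|=\Omega(d/\log d)$ in the first case and $|J|\ge\theta/((1-\theta)\ln2)$ in the second. The proof is in App. C.

## 5 Discussion

For fixed $d\ge25$ and $\gamma$ bounded below, these results determine how far the separation can be improved for solvers that forget prefix terms. Among oblivious samplers, the best possible gain is $N^{\Theta(1)}$ with one hidden term, bounded with two, and $1+o(1)$ with three. The obstruction is multiplicative: even with one hidden term, our design keeps the absolute success probability at most $N^{-4/5}$.

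We do not settle the one-term case for $3\le d\le24$ when $\gamma<1$. This range includes the degree $d=4$ of the original experiments, which Thm. 3.1 and Thm. 4.1(2) do cover as $p\to\infty$. We also do not know whether the factor 2 for two terms is necessary. Our bounds are asymptotic and give no numerical guarantee at $p=12$.

## A Three Hidden Terms Mask the Step

Let $f(y)$ count the supports with $\phi(S)=y$. Let $n_2(y)$ count the ordered pairs $S\ne S'$ with $\phi(S)+\phi(S')=y$.

**Lemma A.1 (A flat design).** *Fix $k\ge1$. For some $\eta\in(0,1/100]$ and all large $p$, there are sets $C_1,\dots,C_p\subseteq[m]$, with $m=\lceil(k+\eta)\log p\rceil$, such that*
$$\max_y n_2(y)\le(1+o(1))N^22^{-m},\qquad \max_y f(y)\le p^{0.175k+o(1)}.$$

*Proof.* Put $q=1-2^{-1/k}\le(\ln2)/k$. Under the *product law*, a set contains each row independently with probability $q$. Draw the $C_i$ independently from this law, conditioned on $\big||C_i|-qm\big|\le m^{2/3}$. For large $p$, every set then has size at most $0.7m/k$.

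The conditioning event has probability $1-o(1)$. So in upper bounds involving at most $2k$ unexposed sets, we may use the product law at the cost of a factor $1+o(1)$. Under that law the rows are independent. We repeatedly use $2^{m/k}\ge p$.

Fix $y$. For a pair $(S,S')$, put $i=|S\setminus S'|\ge1$ and $X=\phi(S)+\phi(S')$.

**The mean.** If $i=k$, then $X$ is uniform under the product law. Such pairs contribute at most $(1+o(1))N^22^{-m}=\Theta(p^{k-\eta})$ to $\mathbb E\,n_2(y)$.

If $i<k$, then $\Pr[X_t=0]=\rho:=2^{-i/k}>1/2$ under the product law. Expose one set $C_x$ with $x\in S'\setminus S$. On its rows, $X_t$ is fair. On the other rows, $X_t=0$ has probability $\beta=(\rho-q/2)/(1-q)>1/2$. Strict AM–GM gives $2^{-q}\beta^{1-q}\le2^{-\kappa}\rho$ for some $\kappa=\kappa(k)>0$. Therefore
$$\Pr[X=y]\le\rho^m2^{-\kappa m+o(m)}\le p^{-i-\kappa+o(1)}.$$
There are at most $p^{k+i}$ such pairs. Take $\eta=\min\{1/100,\kappa/2\}$, or $\eta=1/100$ if $k=1$. Then $\mathbb E\,n_2(y)\le(1+o(1))N^22^{-m}$.

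**Conditional means.** Expose $e_0$ sets indexed by $S\cap S'$, $e_1$ by $S\setminus S'$, and $e_2$ by $S'\setminus S$, with $e_0+e_1+e_2\ge1$. By symmetry assume $e_1\le e_2$. Put $\mu=(e_1+e_2)/2$ and $\sigma=2^{-(i-\mu)/k}\ge1/2$.

Consider a row $t$ outside the $e_0+e_1$ exposed sets indexed by $S$. We claim that each value of $X_t$ has probability at most $\sigma$.

If $t$ lies in another exposed set, then $X_t=\phi(S)_t$. Its likelier value has probability $2^{-(k-e_0-e_1)/k}$. This is at most $\sigma$, because $k-e_0\ge i$ and $e_1\le\mu$.

Otherwise, put $\alpha_r=2^{(e_r-i)/k}\in[1/2,1]$ for $r=1,2$. Then
$$\Pr[X_t=1]=2^{(e_0+i-k)/k}(\alpha_1+\alpha_2-2\alpha_1\alpha_2).$$
This is at most $1/2$. Since $\alpha_1\alpha_2=\sigma^2$, AM–GM shows that it is at least $2^{(e_0+\mu)/k}(1-\sigma)\ge1-\sigma$. The claim follows.

There are at least $m(1-0.7(e_0+e_1)/k)$ such rows. Hence the conditional probability of $X=y$ is $O(p^{-(i-\mu)+0.7(e_0+e_1)})$. At most $p^{k+i-2\mu-e_0}$ pairs have these exposed indices in these roles. Their total contribution is
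$$O\big(p^{k-0.3(\mu+e_0)}\big)=O\big(p^{k-0.15}\big).$$

Now let $T\subseteq[p]$ have size at most $2km^2$, and write $C_T=(C_i)_{i\in T}$. There are only polylogarithmically many ways to assign roles to at most $2k$ indices of $T$. So for all values of $C_T$,
$$\mathbb E[n_2(y)\mid C_T]\le\mathbb E\,n_2(y)+p^{k-0.15+o(1)}\le(1+o(1))N^22^{-m}.\tag{2}$$

For a single support with $e$ exposed sets, at least $m(1-0.7e/k)$ rows avoid those sets. On such a row, each value of $\phi(S)_t$ has probability at most $2^{-(k-e)/k}$. The at most $p^{k-e}$ completions therefore contribute $O(p^{0.7e(k-e)/k})$. This gives
$$\mathbb E[f(y)\mid C_T]\le p^{0.175k+o(1)}.\tag{3}$$

**Tails.** Let $R$ be either count, and let $B$ be its bound in (2) or (3). It is a sum of indicators, each depending on at most $2k$ sets. Multiply $R$ by fewer than $M=m^2$ of these indicators and condition on their sets. This shows that each successive factor $R$ multiplies the expectation by at most $B$, so $\mathbb E R^M\le B^M$.

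By Markov's inequality, $R\le2^{(m+2)/M}B=(1+o(1))B$ except with probability $2^{-m-2}$. A union bound over $y$ and the two counts completes the proof. ∎

*Proof of Thm. 3.1.* Use the payloads defined by Lem. A.1. Cauchy–Schwarz gives $N^2\le|A|(N+n_2(0))$, so $\gamma\ge1-O(p^{-\eta})$.

For $|J|=1$, (1) gives
$$\Lambda_J\le2^m\max f/N\le p^{\eta+0.175k+o(1)}\le N^{1/5}.$$

For $|J|=2$, we have
$$\Pr[Y_J=y]\le(1+o(1))2^{-m}+\mathbf 1\{y=0\}/N.$$
Thus $\Lambda_J\le1+o(1)+|A|/N\le2+o(1)$.

Convolving with a third term gives $\Pr[Y_J=y]\le(1+o(1))2^{-m}+\max f/N^2$. Further convolutions cannot increase the largest probability. Hence $\Lambda_J\le1+o(1)+N^{-4/5}$ for $|J|\ge3$. ∎

## B One Hidden Term Does Not Suffice

We use the following theorem of Gowers, Green, Manners and Tao (2023, Thm. 1.2). If $A\subseteq\mathbb F_2^m$ is nonempty and $|A+A|\le L|A|$, then $A$ is covered by at most $2L^{12}$ cosets of a subspace of size at most $|A|$.

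We also use a fact from linear algebra. For any subspace $V$, projection onto some $\dim V$ coordinates is injective on every coset of $V$. In particular, if $A$ has affine dimension $D$, then some $D$ rows of the design have the same fibers as the whole design.

**Lemma B.1 (Masking forces linear structure).** *Fix a design and put $\Lambda=\Lambda_{\{j\}}$. Every fiber has size at most $\Lambda/\gamma$. Moreover, $A$ is covered by at most $2\Lambda^{36}/\gamma^{24}$ cosets of a subspace of dimension at most $\log N$.*

*Proof.* Let $B$ be the support of $Y=\Pi_j\phi(S_j)$. Each point of $A+B$ contributes at least $1/N$ to the sum in (1). Hence $|A+B|\le\Lambda N$.

Let $b$ be a likeliest value of $Y$. The points of $b+A$ contribute $|A|\Pr[Y=b]$, so $\Pr[Y=b]\le\Lambda/(\gamma N)$. Thus the fibers of $\Pi_j\phi$, and so those of $\phi$, have size at most $\Lambda/\gamma$. It also follows that $|B|\ge\gamma N/\Lambda$.

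Ruzsa's triangle inequality now gives
$$|A+A|\le\frac{|A+B|^2}{|B|}\le\frac{\Lambda^3}{\gamma^2}|A|.$$
Apply the quoted theorem, using $|A|\le N$. ∎

**Lemma B.2 (Short designs have a large fiber).** *There is an absolute $\varepsilon>0$ such that, for fixed $k\ge24$ and large $p$, every design with $m\le\log N$ rows has a fiber of size at least $N^{\varepsilon/3}$.*

*Proof.* Let $F$ be the largest fiber size. Let $F^*$ be the largest number of ordered $k$-tuples of indices, with repetition allowed, whose sets have the same union.

For any $k$ and $p\ge2k^2$, we have $F^*\le2k^{k+1}F$. To see this, take a collection of $i$-element index sets with the same union, where $i\le k$. A random $(k-i)$-element index set misses each of them with probability at least $1/2$. So some choice extends half of them to members of one fiber, and the collection has size at most $2F$. Each index set accounts for at most $k^k$ tuples.

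Let $I_1,I_2,\dots$ be independent uniform indices, and put $Z_s=\bigcup_{i\le s}C_{I_i}$. Define $q_t=\Pr[t\in C_{I_1}]$ and $z_t=(1-q_t)^k$. Then
$$k\log p-\log F^*\le H(Z_k)\le\sum_th(z_t).\tag{4}$$
We derive a second inequality, which is stronger when the $z_t$ are near $1/2$. Set
$$r=\lfloor k/24\rfloor,\qquad \delta=r/k\in[1/48,1/24],\qquad W=Z_{k+r},\qquad \ell=H(I_1\mid W).$$

**Adding $r$ sets.** Write $I^+=(I_{k+1},\dots,I_{k+r})$. Since $W$ is determined by $Z_k$ and $I^+$,
$$H(Z_k)+r\log p=H(W)+H(I^+\mid W)+H(Z_k\mid W,I^+).$$
The middle term is at most $r\ell$, by symmetry. If row $t$ lies in none of the added sets, then $W$ determines whether $t\in Z_k$. Otherwise, which happens with probability $1-z_t^\delta$, this bit has conditional entropy at most $h(z_t)$. Therefore
$$H(Z_k)+r\log p\le r\ell+\sum_t\big[h(z_t^{1+\delta})+(1-z_t^\delta)h(z_t)\big].\tag{5}$$

**Resampling $r$ sets.** Given $I=(I_1,\dots,I_{k+r})$, draw $I'_1,\dots,I'_r$ independently from the law of $I_1$ given $W$. Put
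$$Z'=Z_{k-r}\cup\bigcup_{i\le r}C_{I'_i}.$$
This is a union of $k$ sets, so
$$r\ell=H(I'\mid I)\le\log F^*+H(Z'\mid I).$$

We have $Z_{k-r}\subseteq Z'\subseteq W$. So $I$ determines whether $t\in Z'$, except on the event $E_t=\{t\in W\setminus Z_{k-r}\}$. This event has probability
$$\pi_t=z_t^{1-\delta}-z_t^{1+\delta}.$$
Rows with $z_t\in\{0,1\}$ have $\pi_t=0$ and can be ignored. For the others, $\pi_t\ge2\delta z_t\ln(1/z_t)$.

Given $W$, the indices in $I$ are exchangeable. If $t\in W$, at least one of their sets contains $t$. Hence $\Pr[E_t\mid W]\le2r/(k+r)$. Each $I'_i$ is uniform and is independent of $I$ given $W$. Using $kq_t\le\ln(1/z_t)$, we obtain
$$\Pr[E_t,\ t\in Z']\le\frac{2r^2q_t}{k+r}\le\frac{2\delta^2\ln(1/z_t)}{1+\delta}\le\frac{\pi_t}{25z_t}.$$
Concavity of $h$ now gives
$$r\ell\le\log F^*+\sum_t\pi_t\,h\big(\min\{\tfrac12,\tfrac1{25z_t}\}\big).\tag{6}$$

**Combining the bounds.** The first inequality in (4), together with (5) and (6), yields
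$$(1+\delta)k\log p\le2\log F^*+\sum_t\Psi_\delta(z_t),\tag{7}$$
where
$$\Psi_\delta(z)=h(z^{1+\delta})+(1-z^\delta)h(z)+(z^{1-\delta}-z^{1+\delta})\,h\big(\min\{\tfrac12,\tfrac1{25z}\}\big)\le3.$$
The last term is read as zero at $z=0$. Since $h(0.08)<0.403$,
$$\Psi_\delta(\tfrac12)\le1+\delta\ln2+0.403\sinh(\delta\ln2)\le1+0.98\,\delta.$$

By continuity and compactness of $[1/48,1/24]$, there are absolute constants $\tau,\tau'\in(0,1)$ and a fixed neighborhood of $1/2$ with the following properties. Inside the neighborhood, $\Psi_\delta(z)/(1+\delta)\le1-\tau$. Outside it, $h(z)\le1-\tau'$.

Put $\lambda=\tau'/4$ and $\varepsilon=\lambda\tau$. For every $z$,
$$(1-\lambda)h(z)+\lambda\Psi_\delta(z)/(1+\delta)\le1-\varepsilon.$$
The same combination of (4) and (7) gives
$$k\log p\le2\log F^*+(1-\varepsilon)m.$$
As $m\le k\log p$, we get $F^*\ge N^{\varepsilon/2}$. Hence $F\ge N^{\varepsilon/3}$ for large $p$. ∎

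**Lemma B.3 (Error-free designs are longer).** *For each $k\ge2$ there is $\varepsilon_k>0$ such that, for large $p$, an injective $\phi$ requires $m\ge(1+\varepsilon_k)\log N$.*

*Proof.* Suppose instead that $m\le(1+o(1))k\log p$ along a sequence with $p\to\infty$. Keep the largest subfamily whose sets have a common size $u$, and call its cardinality $p$ again. This does not change $\log p$ asymptotically.

For $k=2$, the family is strongly union-free: distinct pairs have distinct unions. Coppersmith and Shearer (1998) bound the size of such a family by $2^{(0.4998+o(1))m}$, a contradiction.

Let $k\ge3$. Since $F=1$, (4) forces $m\sim k\log p$ and $z_t=1/2+o(1)$ on all but $o(m)$ rows. Thus $u/m\to q=1-2^{-1/k}$. Put $s=\lceil k/2\rceil$ and $w=\lceil u/s\rceil$. Using $h(x)\le x\log(e/x)$ and $s\,h(1/s)\ge1+\log s$, we get
$$\frac1m\log\frac{\binom mw}{\binom uw}\longrightarrow h(q/s)-q\,h(1/s)\le\frac qs\log\frac e{2q}<\frac1k.$$
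For $k=3$, the expression $(kq/s)\log(e/(2q))$ is below $0.85$. For $k\ge4$, it is at most $x\log(e/x)$ with $x=2q\le0.3183$, which is below $0.99$. This verifies the last inequality, and so
$$\binom mw=o\Big(p\binom uw\Big).$$

Choose a uniform pair $(i,B)$ with $B\subseteq C_i$ and $|B|=w$. By the last estimate, $B$ lies in at least three sets with probability $1-o(1)$. Choose $i'$ uniformly among the indices whose sets contain $B$. Then $(i',B)$ is also a uniform pair, and the same estimate gives $\Pr[i'=i]=o(1)$.

Order $C_i$ at random with $B$ first, and cover it by $s$ consecutive cyclic intervals of length $w$, starting with $B$. Do the same for $C_{i'}$. Each interval, together with its index, is a uniform pair. So for some outcome, $i\ne i'$ and every interval lies in a set with index outside $\{i,i'\}$.

The $2(s-1)\le k-1$ intervals other than $B$ cover $C_i\triangle C_{i'}$. Hence there is a $(k-1)$-element index set $R$, avoiding $i$ and $i'$, whose sets cover $C_i\triangle C_{i'}$. Then $\phi(R\cup\{i\})=\phi(R\cup\{i'\})$, a contradiction. ∎

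*Proof of Thm. 4.1.* Fix a design, and let $V$ be the subspace from Lem. B.1.

For part 1, keep $\dim V\le\log N$ rows on which projection is injective on each coset of $V$. Each fiber of this shorter design has size at most
$$\frac{2\Lambda^{36}}{\gamma^{24}}\cdot\frac\Lambda\gamma\le2(\Lambda/\gamma)^{37}.$$
Lem. B.2 gives $\Lambda\ge\gamma N^{\varepsilon/120}$ for large $p$. This inequality is linear in $\Lambda$ and $\gamma$, so it survives averaging over designs.

For part 2, almost every design has injective $\phi$. By Lem. B.1, the affine dimension of $A$ is at most $\log N+2\Lambda^{36}$. That many rows already give an injective map, so Lem. B.3 yields $2\Lambda^{36}\ge\varepsilon_k\log N$. The claim follows for large $p$. ∎

## C The Number of Hidden Terms Must Grow with the Dimension

**Lemma C.1 (Dimension bound).** *If the outcome set $A$ of a design has affine dimension $D\ge1$, then $\Lambda_J\ge2-|J|(\log N)/D$.*

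*Proof.* Choose affinely independent points $x_0,\dots,x_D\in A$. Change basis so that the vectors $b_i=x_i+x_0$, for $1\le i\le D$, are the first $D$ coordinate vectors. Let $P$ be the law of $Y=Y_J$. Keeping only $x_0$ and $x_i$ in (1) gives
$$\Lambda_J\ge2-\sum_y\min\{P(y),P(y+b_i)\}.$$
Since $h(x)\ge2\min\{x,1-x\}$, the sum on the right is at most $H(Y_i\mid Y_{-i})$, where $Y_{-i}$ denotes all the other coordinates. The chain rule then gives
$$D(2-\Lambda_J)\le\sum_{i\le D}H(Y_i\mid Y_{-i})\le H(Y)\le|J|\log N.\qquad∎$$

*Proof of Thm. 4.2.* Recall that some $D$ rows have the same fibers as the whole design.

For part 1, we may assume $k\ge5$ by enlarging $C$. Put $s=\lfloor(k-1)/2\rfloor$. We pass to an $s$-cover-free family, meaning one in which no set lies in the union of $s$ others (compare Chen and Hwang, 2007).

If some set is covered by $s$ others, delete these $s+1$ sets. A second such relation among the remaining sets is impossible. Its covering indices and those of the first relation, padded to $k-1$ indices, would extend to two distinct supports with the same union.

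For fixed $s\ge2$ and large $p$, an $s$-cover-free family of $p-O(s)$ sets needs $\Omega(s^2\log p/\log s)$ rows, with an absolute implied constant (D'yachkov and Rykov, 1982). Thus $D=\Omega((d/\log d)\log N)$, and Lem. C.1 applies.

For part 2, we use Thm. 1.1 of Coja-Oghlan et al. (2021). It implies that for $k\sim p^\theta$, any nonadaptive design that identifies a uniform $k$-set with probability at least $1/2$ has at least $(1-o(1))\theta k\ln p/\ln^22$ rows. Since $\gamma\to1$, this bound holds for $D$ with probability $1-o(1)$ over the design. Now substitute $\log N\sim(1-\theta)k\ln p/\ln2$ into Lem. C.1 and average. ∎
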